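# On the $L^1$ cost of frequency selection for bilinear quantum systems with ladder structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilinear Schrödinger equations whose coupling is bounded and connects only adjacent rungs of a ladder. Let $K$ be the norm of the coupling times the $L^1$ norm of the control. We bound the truncated Hilbert transform of a transition probability, seen as a function of the detuning, by $C(1+K\log^2(2+K))$, with $C$ absolute. Systems of growing dimension reach the order $K\log K$. For a rotating planar molecule, we study the inversion of the first $N$ transitions in resonance with $(1,2)$, the other resonant transitions being spared. At any fixed error below $1/2$, every control needs an $L^1$ norm of order at least $\log N/(\log\log N)^2$, while a periodic law succeeds with $\frac4\pi\log N+O(1)$.

## I. INTRODUCTION

### A. Physical context

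A quantum system driven by a field of real intensity $u$ obeys an equation
$$\dot\psi=(A+u(t)B)\psi, \tag{1}$$
where the skew-adjoint operators $A$ and $B$ represent the free motion and the coupling. The field acts on all transitions at once, and tells them apart through their frequencies. We ask how much pulse area $\|u\|_{L^1}$ is needed to drive a band of transitions and spare its neighbors, when neither the duration nor the amplitude of the control is limited.

### B. Efficiency and selectivity

Boussaïd, Caponigro and Chambrion [1] (see also [2]) measure the quality of a periodic law by its *efficiency*: the modulus of its Fourier coefficient at the transition frequency, divided by its mean absolute value. In the averaging limit, the area of a transfer is inversely proportional to the efficiency. A cosine selects one frequency with efficiency $\pi/4$.

Their main example is the planar molecule, whose transition $(1,2)$ is in resonance with $(4,5)$, $(7,8)$, and so on. A periodic law that drives the first $N$ of these transitions, and none of the following ones, has efficiency $O(1/\log N)$ on one of them (Remark 2). It is natural to ask how much of this loss can be avoided by leaving the averaging regime.

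The $L^1$ lower bounds known to us do not answer this question. Those of [3], [4, Proposition 10] and [5, eq. (1.15)] measure the displacement of a state or of the propagator. For the present task they stay bounded as $N$ grows. The optimal area of the single transfer $(1,2)$ is $\pi$ [4, Proposition 12]. Fourier analysis of the Dyson series gives a growing bound, but only of order $\log\log N$ (Remark 1).

### C. Aim and content of the paper

Section II establishes a dimension-free inequality for ladder systems with bounded coupling, valid for all integrable controls (Theorem 1). The proof attaches a classical jump process to the dynamics, and shows that its set of jump times is a *spread* random set in the sense of [6], [7]. The method of Park and Pham [8] then limits the number of frequency scales that one control can resolve.

Section III shows that the inequality is optimal up to one factor $\log K$. In particular, suitable systems, depending on $N$, separate two adjacent bands of $N$ frequencies with area $O(\log N/\log\log N)$. This is less than first-order theory predicts.

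Section IV treats the planar molecule. For the band selection described above, no control improves on periodic laws by more than a factor $O((\log\log N)^2)$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## II. LADDER SYSTEMS

### A. Abstract framework

**Assumption 1.** The Hilbert space $H$ is an orthogonal sum $\bigoplus_{j\in\mathbf Z}H_j$ of finite dimensional, possibly trivial, subspaces, and

1. $A$ is a direct sum of skew-adjoint operators on the spaces $H_j$;
2. $B$ is bounded and skew-adjoint, and $BH_j\subset H_{j-1}\oplus H_{j+1}$ for every $j$.

Let $J$ be the operator equal to $j$ on $H_j$. For a *detuning* $\omega\in\mathbf R$, let $\Upsilon^{u,\omega}_t$ be the propagator of
$$\dot\psi=(A-\mathrm i\omega J+u(t)B)\psi .$$
Given $u\in L^1([0,T],\mathbf R)$, a unit vector $\psi_0\in H_0$, and an orthogonal projection $\Pi$ commuting with $J$, set
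$$P(\omega)=\|\Pi\,\Upsilon^{u,\omega}_T\psi_0\|^2,\qquad K=\|B\|\,\|u\|_{L^1}.$$

**Theorem 1.** *Under Assumption 1, for every $\omega_0\in\mathbf R$, $\delta>0$ and $N\ge1$,*
$$\left|\sum_{n=1}^N\frac{P(\omega_0+n\delta)-P(\omega_0-n\delta)}{n}\right|\le C\left(1+K\log^2(2+K)\right). \tag{2}$$

**Remark 1.** If all the numerators in (2) are at least $\eta>0$, then $K\ge c\,\eta\log N/(\log\log N)^2$ for $N\ge N_0(\eta)$. By comparison, the Dyson series writes $P$ as the Fourier transform of a measure of total variation at most $e^{2K}$. Since the sums $\sum_{n\le N}\sin(nx)/n$ are uniformly bounded, this gives (2) with $Ce^{2K}$ on the right.

The rest of this section proves Theorem 1. The case $K=0$ is trivial, so we assume $K>0$.

### B. Reduction to kicks

We absorb $-\mathrm i\omega_0J$ in $A$ and rescale time, which preserves $K$. Thus $\omega_0=0$ and $\delta=1$.

Inequality (2) involves finitely many values of $P$, so it passes to pointwise limits. Compressing the system to $\bigoplus_{|j|\le d}H_j$ does not increase $\|B\|$. It also leaves unchanged the terms of order at most $d$ in the Dyson series applied to $\psi_0$. Letting $d\to\infty$, we see that it suffices to treat $\dim H<\infty$.

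**Definition 1.** A *kick* with delay $\tau\in\mathbf R$ and strength at most $a$ is a sequence
$$n\in\mathbf Z\longmapsto e^{\mathrm in\tau J}We^{-\mathrm in\tau J},$$
where $W$ is unitary, $\|W-\mathrm{Id}\|\le a$, and $W$ preserves $H_j\oplus H_{j+1}$ for all $j$ of one given parity.

**Proposition 2.** *There are a unit vector $\psi_1\in H_0$ and, for every positive multiple $M$ of $4$, a product $V_M$ of $M$ kicks of strength at most $4K/M$, such that for every $n\in\mathbf Z$,*
$$\lim_{M\to\infty}\langle\psi_0,V_M(n)\psi_1\rangle=1-2P(n).$$

*Proof.* The operator $U(n)=e^{-T(A-\mathrm inJ)}\Upsilon_T^{u,n}$ is the propagator on $[0,T]$ of the generator
$$u(t)\,e^{\mathrm intJ}B(t)e^{-\mathrm intJ},\qquad B(t)=e^{-tA}Be^{tA}.$$
Write $B(t)=B_0(t)+B_1(t)$, where $B_s(t)$ retains the blocks on $H_j\oplus H_{j+1}$ with $j\equiv s \pmod 2$. Both terms are skew-adjoint and have norm at most $\|B\|$.

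Cut $[0,T]$ into $M/4$ intervals on which $|u|$ has the same integral. On such an interval $I$, pick $t\in I$ and put $\alpha=\int_Iu$. Replace the propagator on $I$ by the product of the two kicks
$$e^{\mathrm intJ}e^{\alpha B_s(t)}e^{-\mathrm intJ},\qquad s=0,1.$$
Their strength is at most $4K/M$. For fixed $n$, the map $t\mapsto e^{\mathrm intJ}B(t)e^{-\mathrm intJ}$ is Lipschitz, so the error on $I$ is $O(M^{-2}+|I|M^{-1})$. Hence $U(n)$ is a limit of products of $M/2$ kicks.

The reflection $\Theta=\mathrm{Id}-2e^{-TA}\Pi e^{TA}$ commutes with $J$. With $\psi_1=\Theta\psi_0$,
$$1-2P(n)=\langle\psi_0,\,U(n)^*\,(\Theta U(n)\Theta)\,\psi_1\rangle .$$
The adjoint of a kick and its conjugate by $\Theta$ are kicks of the same strength, which proves the claim. ∎

### C. A jump process

Let $\mathbf T=\mathbf R/2\pi\mathbf Z$. For $\xi\in L^2(\mathbf T,H)$, put $\hat\xi(n)=(2\pi)^{-1/2}\int\xi(x)e^{\mathrm inx}dx$. A kick acts on $\xi$ as a Fourier multiplier. For $z=(x,j)\in\mathbf T\times\mathbf Z$, we write $\xi(z)$ for the component of $\xi(x)$ in $H_j$.

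The multiplier $e^{\mathrm in\tau J}$ translates the $j$-th component by $j\tau$. A kick therefore applies $W$ to each pair $(\xi(x,j),\xi(x+\tau,j+1))$, with $j$ of the given parity.

Fix $M$ kicks of strength at most $a$, with delays $\tau_1,\dots,\tau_M$. Let $\sigma_l$ be the involution $(x,j)\leftrightarrow(x+\tau_l,j+1)$ associated with the $l$-th kick. It preserves the product of the Lebesgue and counting measures. Let $\xi_0$ be a unit vector, let $\xi_l$ be its image under the first $l$ kicks, and set $\rho_l(z)=\|\xi_l(z)\|$. Then
$$\rho_l(z)^2+\rho_l(\sigma_lz)^2=\rho_{l-1}(z)^2+\rho_{l-1}(\sigma_lz)^2, \tag{3}$$
$$\rho_l(z)\le\rho_{l-1}(z)+a\,\rho_{l-1}(\sigma_lz). \tag{4}$$
Indeed, $W$ is unitary on each pair, its diagonal blocks are contractions, and its off-diagonal blocks have norm at most $a$.

Define a Markov chain $(Z_l)_{0\le l\le M}$ as follows. The point $Z_0$ has density $\rho_0^2$. At step $l$, the chain jumps from $z$ to $\sigma_lz$ with probability
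$$\left(1-\rho_l(z)^2/\rho_{l-1}(z)^2\right)_+$$
(zero if $\rho_{l-1}(z)=0$), and otherwise stays at $z$. Let $w\subset\{1,\dots,M\}$ be the set of steps at which it jumps.

This chain is a discrete version of Bell's process [9] (see also [10]). We have not found the following estimate in the literature.

**Proposition 3.** *The point $Z_l$ has density $\rho_l^2$. For every $S\subset\{1,\dots,M\}$ and every measurable $E\subset\mathbf T\times\mathbf Z$,*
$$\mathbf P(w\supset S,\ Z_M\in E)\le(2a)^{|S|}\,\mathbf P(Z_M\in E)^{1/2}.$$

*Proof.* Suppose that $Z_{l-1}$ has density $\rho_{l-1}^2$. The density that leaves $z$ at step $l$ is $(\rho_{l-1}(z)^2-\rho_l(z)^2)_+$. By (3), the density that arrives at $z$ is
$$\Delta_l(z)=(\rho_l(z)^2-\rho_{l-1}(z)^2)_+ .$$
The first claim follows by induction. Factoring the difference of squares and using (4), we get
$$\Delta_l(z)\le2a\,\rho_{l-1}(\sigma_lz)\,\rho_l(z). \tag{5}$$

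Let $h_l(z)$ be the probability that $w\supset S\cap\{1,\dots,l\}$, conditionally on $Z_l=z$. Then $\|h_0\rho_0\|_{L^2}=1$.

If $l\notin S$, the Markov property gives $h_l(Z_l)=\mathbf E[h_{l-1}(Z_{l-1})\mid Z_l]$. By Jensen's inequality,
$$\|h_l\rho_l\|_{L^2}\le\|h_{l-1}\rho_{l-1}\|_{L^2}.$$

If $l\in S$, the Markov property gives $h_l(z)\rho_l(z)^2=h_{l-1}(\sigma_lz)\Delta_l(z)$. By (5), $(h_l\rho_l)(z)\le2a\,(h_{l-1}\rho_{l-1})(\sigma_lz)$, and so
$$\|h_l\rho_l\|_{L^2}\le2a\,\|h_{l-1}\rho_{l-1}\|_{L^2}.$$

Hence $\|h_M\rho_M\|_{L^2}\le(2a)^{|S|}$. The probability to be estimated is $\int_Eh_M\rho_M^2$, and the Cauchy–Schwarz inequality concludes. ∎

### D. Spread measures and dyadic scales

**Definition 2.** A nonnegative measure $\nu$ on the subsets of $\{1,\dots,M\}$ is *$p$-spread* if $\nu(\{w:w\supset S\})\le p^{|S|}$ for every $S$, the empty set included. Its total mass is denoted by $|\nu|$.

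We need a form of the spread lemma that is linear in the mass. The proof is the minimal fragment argument of [8].

**Proposition 4.** *Let $0<p<1/8$ and let $k\ge0$ be an integer. Let $\nu$ be $p$-spread and carried by a family $\mathcal F$ of sets of size less than $2^k$. Let $R=R_1\cup\dots\cup R_k$, where every $R_l$ contains every index with probability $8p$, all choices being independent. Then*
$$|\nu|\le(2-2^{-k})\,\mathbf P(R\text{ contains a member of }\mathcal F).$$

*Proof.* For $k=0$, the claim follows from $|\nu|\le1$. Let $k\ge1$, and call $\theta$ the probability on the right.

Condition on $R_k=S$. For $w\in\mathcal F$, choose a set $Q(w)$ of least size among the sets $w'\setminus S$ with $w'\in\mathcal F$ and $w'\subset w\cup S$. Then $Q(w)\subset w\setminus S$. Call this fragment *small* if its size is less than $2^{k-1}$, and *large* otherwise.

Restrict $\nu$ to the sets with a small fragment, and take its image under $Q$. This image is $p$-spread, because $Q(w)\subset w$. If $R_1\cup\dots\cup R_{k-1}$ contains a fragment, then $R$ contains a member of $\mathcal F$. By induction, the mass of the sets with a small fragment, averaged over $S$, is at most $(2-2^{1-k})\theta$.

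The remaining mass is at most $\sum_Qp^{|Q|}$, the sum running over the distinct large fragments. For such a fragment, put $Y=S\cup Q$. Then
$$\mathbf P(R_k=S)\,p^{|Q|}\le8^{-2^{k-1}}\,\mathbf P(R_k=Y).$$
The set $Y$ contains a member of $\mathcal F$. Fix one, $w_Y$, depending only on $Y$. If $Q=Q(w)$, then $w_Y\subset w\cup S$ and $w_Y\setminus S\subset Q$. Minimality forces $Q=w_Y\setminus S\subset w_Y$. Thus each $Y$ comes from at most $2^{2^k}$ pairs $(S,Q)$, and the average of the remaining mass is at most
$$2^{2^k}8^{-2^{k-1}}\theta=2^{-2^{k-1}}\theta\le2^{-k}\theta .$$
Adding the two contributions completes the induction. ∎

For $m\ge1$, let $\mathcal F_m$ be the family of sets $w$ such that some signed sum $\sum_{l\in w}\pm\tau_l$ is congruent modulo $2\pi$ to a number $y$ with
$$2^{-m}<|y|<4\cdot2^{-m}. \tag{6}$$
The next statement is a variant of a lemma of Goemans (see [11]), proved by the usual counting of distinct subset sums.

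**Proposition 5.** *A set $R$ contains a member of $\mathcal F_m$ for at most $C|R|\log(2+|R|)$ values of $m$.*

*Proof.* Consider $s$ such values in the same class modulo $3$. They give vectors $v_1,\dots,v_s\in\{-1,0,1\}^R$, whose scalar products with $(\tau_l)_{l\in R}$ are congruent to numbers $y_1,\dots,y_s$ as in (6).

Each $|y_b|$ exceeds the sum of all the smaller ones, since $4(8^{-1}+8^{-2}+\cdots)<1$. Moreover, $\sum_b|y_b|<2\pi$. The $2^s$ subset sums of the $y_b$ are therefore distinct modulo $2\pi$, and the $2^s$ subset sums of the $v_b$ are distinct. Hence $2^s\le(2s+1)^{|R|}$, which gives the claim. ∎

**Proposition 6.** *Let $0<p<1/16$ and $\kappa=pM$. For each $m\ge1$, let $\nu_m$ be $p$-spread and carried by $\mathcal F_m$. Then*
$$\sum_{m\ge1}|\nu_m|\le C\left(1+\kappa\log^2(2+\kappa)\right).$$

*Proof.* First let $\nu'_m$ be $2p$-spread measures carried by the members of $\mathcal F_m$ of size less than $2^k$. Apply Proposition 4, with the same random set $R$ for all $m$, and then Proposition 5:
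$$\sum_m|\nu_m'|\le C\,\mathbf E\big[|R|\log(2+|R|)\big]\le Ck\kappa\log(3+16k\kappa). \tag{7}$$
For the last step, $|R|$ is binomial with mean $\lambda\le16k\kappa$. Conditionally on $l\in R$, its mean is at most $1+\lambda$. Jensen's inequality thus bounds the expectation by $\lambda\log(3+\lambda)$.

Let $k_0$ be the least positive integer with $2^{k_0}\ge4\kappa$. By (7), the sets of size less than $2^{k_0}$ contribute at most $C\kappa\log^2(2+\kappa)$ to $\sum_m|\nu_m|$.

To handle larger sets, observe that
$$\sum_{w\supset S}2^{|w|}\nu_m(w)=2^{|S|}\sum_{S'\cap S=\emptyset}\nu_m(\{w\supset S\cup S'\})\le(2p)^{|S|}e^{\kappa}.$$
For $k>k_0$ we have $e^\kappa\le2^{2^{k-2}}$. The restriction of $\nu_m$ to $2^{k-1}\le|w|<2^k$, multiplied by $2^{2^{k-2}}$, is therefore $2p$-spread. By (7) and $\kappa\le2^k$, these sets contribute at most $Ck^22^k2^{-2^{k-2}}$. The sum of these bounds over $k$ is an absolute constant. ∎

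### E. Proof of Theorem 1

Let $V=V_M$ be as in Proposition 2, with $M$ so large that $p=8K/M<1/16$. Put
$$F(n)=\langle\psi_0,V(n)\psi_1\rangle,\qquad D(n)=F(n)-F(-n).$$
Then $|D|\le2$. It suffices to bound $\sum_{n\le N}D(n)/n$ by the right side of (2), uniformly in $M$.

Fix $m\ge1$ and $r=2^{-m}$. For $|k|\le3$, let $\chi_k$ be $r^{-1/2}$ times the indicator of $[kr,(k+1)r)$. These functions are orthonormal in $L^2(\mathbf T)$. Set
$$\xi_0=\chi_0\psi_1,\qquad\zeta=(2\chi_{-2}-2\chi_2+\chi_{-3}-\chi_3)\psi_0 .$$
Run the chain of Section II-C from $\xi_0$, with the kicks of $V$. Let $E$ be the set of points $(x,j)$ such that $\zeta(x)\neq0$, and let $\mu_m=\mathbf P(Z_M\in E)$. Define
$$\nu_m(\cdot)=\mu_m^{-1/2}\,\mathbf P(w\in\cdot\,,\ Z_M\in E),$$
with $\nu_m=0$ if $\mu_m=0$. This measure has mass $\mu_m^{1/2}$, and it is $p$-spread by Proposition 3.

Along a trajectory, the coordinate $x$ moves by a signed sum of the $\tau_l$, $l\in w$. It starts in $[0,r)$. If $Z_M\in E$, the displacement is thus congruent to a number of modulus strictly between $r$ and $4r$. Hence $\nu_m$ is carried by $\mathcal F_m$, and Proposition 6 gives
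$$\sum_{m\ge1}\mu_m^{1/2}\le C\left(1+K\log^2(2+K)\right). \tag{8}$$

Next, let $\gamma(s)=(\sin2s-\sin s)/s$. We have
$$|\hat\chi_0(n)|^2=\frac{1-\cos nr}{\pi rn^2}\qquad(n\ne0),$$
$$(2\sin2s+\sin3s)(1-\cos s)=s\,\big(\gamma(s)-\gamma(2s)\big).$$
Parseval's identity therefore yields
$$\langle\zeta,\xi_M\rangle=\frac{2\mathrm i}{\pi}\sum_{n\ge1}\frac{D(n)}n\big(\gamma(nr)-\gamma(2nr)\big).$$
The left side has modulus at most $\sqrt{10\,\mu_m}$. Choose $L$ with $N\le2^L<2N$, and sum over $1\le m\le L$. The sum telescopes:
$$\left|\sum_{n\ge1}\frac{D(n)}n\big(\gamma(n2^{-L})-\gamma(n)\big)\right|\le5\sum_{m\ge1}\mu_m^{1/2}. \tag{9}$$

Finally, $|\gamma(s)|\le2/s$ and $|\gamma(s)-1|\le2s$ for $s>0$. Consequently,
$$\sum_{n\ge1}\frac{|\gamma(n2^{-L})-\gamma(n)-\mathbf 1_{n\le N}|}{n}\le\frac{2N}{2^L}+\sum_{n>N}\frac{2^{L+1}}{n^2}+\sum_{n\ge1}\frac2{n^2}\le10 .$$
Together with (8) and (9), this proves the theorem. ∎

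## III. A LINEAR BOUND DOES NOT HOLD

### A. Averaging

For a periodic free evolution, the averaging used in [1], [2] converges in operator norm.

**Proposition 7.** *Let $A$ and $B$ be skew-adjoint, with $e^{2\pi A}=\mathrm{Id}$ and $B$ bounded. Let $v$ be locally integrable and $2\pi$-periodic. As the integer $d$ tends to infinity, the propagator of (1) on $[0,2\pi d]$ with control $v/d$ converges in norm to $e^{\mathcal B}$, where*
$$\mathcal B=\int_0^{2\pi}v(t)\,e^{-tA}Be^{tA}\,dt$$
*in the strong sense. All these controls have area $\int_0^{2\pi}|v|$.*

*Proof.* By the Dyson series, the propagator over one period is $\mathrm{Id}+\mathcal B/d+O(d^{-2})$ in norm. It differs from the unitary operator $e^{\mathcal B/d}$ by $O(d^{-2})$, so the $d$-th powers differ by $O(1/d)$. ∎

### B. Selection with less than logarithmic area

First-order theory suggests that the right side of (2) might be replaced by $C(1+K)$. The next result shows that it cannot be replaced by any $o(K\log K)$.

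**Theorem 8.** *Let $\varepsilon>0$. For every sufficiently large $N$, there are a finite dimensional system satisfying Assumption 1, with $H=H_0\oplus H_1$ and $\|B\|=1$, and a choice of $\psi_0$, $\Pi$ and $u$, such that*
$$\|u\|_{L^1}\le C\frac{\log N}{\log\log N}$$
*and, for all integers $1\le n\le N$, $P(n)\ge1-\varepsilon$ and $P(-n)\le\varepsilon$.*

The construction first locates $|n|$ roughly, then reads the sign of $n$ by phase estimation [12]. It exploits the fact that a long geometric progression can be made of subset sums of a much smaller set, a phenomenon studied by Moulton [13]. We obtain such a set from the lines of an affine plane, as in majority-logic decoding.

*Proof.* **Step 1: elementary operations.** Consider a spin, with basis $|0\rangle,|1\rangle$, tensored with a finite dimensional memory. Let $J=|1\rangle\langle1|$ and $B=-\mathrm i\sigma_x$, where $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices of the spin. For the moment, allow two kinds of operations:

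- (a) propagators of $\dot\psi=(-\mathrm inJ+uB)\psi$, at cost $\|u\|_{L^1}$;
- (b) unitary operators independent of $n$ and commuting with $J$, at no cost.

For integers $|n|\le N$, operations (a) approximate the following ones arbitrarily well.

- The phase $e^{\mathrm in\tau J}$ is free: wait for a time congruent to $-\tau$ modulo $2\pi$.
- The rotation $e^{\alpha B}$ costs $|\alpha|$: use a short pulse.
- For an integer $Q\ge1$, let $f_Q(n)=\min\{1,(2-|n|/Q)_+\}$. The rotation $\exp(\frac\pi2f_Q(n)B)$ costs at most $3\pi/2$.

For the last item, apply Proposition 7 with drift $-\mathrm inJ$ and $v(t)=\frac14\sum_kf_Q(k)e^{\mathrm ikt}$. The de la Vallée Poussin kernel $4v$ is twice a Fejér kernel minus another one, so its mean absolute value is at most $3$.

We can also flip the spin conditionally on any set of memory basis states. Take the operation (b) equal to $\sigma_z$ on these states and to the identity on the others, and conjugate it by $e^{\pi B/4}$. The result is $\pm\sigma_y$ on the chosen states, and the cost is $\pi/2$.

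**Step 2: locating $|n|$.** By Bertrand's postulate, there is a prime $q$ such that, with $\Lambda=\lfloor\sqrt q\rfloor$,
$$\Lambda^{q^2}\ge N,\qquad q^2\le C\frac{\log N}{\log\log N}.$$
Note that $q\to\infty$ with $N$. The memory consists of $q^2$ bits, initially $0$, and of a counter in the state $q^{-1/2}\sum_{k=0}^{q-1}|k\rangle$. The spin starts in $|0\rangle$. Let $1\le|n|\le N$.

For $b=1,\dots,q^2$, apply $\exp(\frac\pi2f_{\Lambda^b}(n)B)$. Then add the spin to the $b$-th bit modulo $2$, which is an operation (b), and reset the spin by a conditional flip. The $b$-th bit is certainly $1$ if $|n|\le\Lambda^b$, and certainly $0$ if $|n|\ge2\Lambda^b$.

Put $x_b=\Lambda^{-b}$. Every bit string with nonzero amplitude contains a $1$, and the position $b$ of its first $1$ satisfies
$$\Lambda^{-1}\le|n|\,x_b<2. \tag{10}$$
This step costs $O(q^2)$.

**Step 3: reading the sign.** Identify $\{1,\dots,q^2\}$ with the plane $\mathbf F_q^2$. For each of the $q^2$ non-vertical lines $\ell$, put $y_\ell=\sum_{b'\in\ell}x_{b'}$.

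Given $b$ and $0\le k<q$, let $\ell_1,\dots,\ell_k$ be the lines through $b$ with slopes $0,\dots,k-1$. They meet only at $b$, so
$$kx_b=\sum_{s=1}^k\Big(y_{\ell_s}-\sum_{b'\in\ell_s\setminus\{b\}}x_{b'}\Big)$$
is a subset sum of the fixed list of $2q^2$ numbers $(y_\ell)$, $(-x_{b'})$.

Go through this list. For each entry $\tau$, flip the spin on the memory states whose pair $(b,k)$ uses that entry, apply $e^{\mathrm in\tau J}$, and flip back. The total cost is $O(q^2)$. On each bit string, the counter is now in the state
$$c_\theta=q^{-1/2}\sum_{k=0}^{q-1}e^{\mathrm ik\theta}|k\rangle,\qquad\theta=nx_b .$$

The vectors $c_\vartheta$, for $\vartheta\in\frac{2\pi}q\mathbf Z$ modulo $2\pi$, form an orthonormal basis of the counter. Let $\Pi$ project on those with $0<\vartheta<\pi$. If $\vartheta$ is at distance $d$ from $\theta$ in $\mathbf T$, then $|\langle c_\vartheta,c_\theta\rangle|^2\le\pi^2/(qd)^2$. The basis vectors at distance at least $1/\Lambda$ thus carry a total weight $O(\Lambda/q)=O(q^{-1/2})$. By (10), all the others have $\vartheta\in(0,\pi)$ when $n>0$, and $\vartheta\in(-\pi,0)$ when $n<0$. Distinct bit strings are orthogonal, so $\Pi$ gives the sign of $n$ with error $O(q^{-1/2})$.

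**Step 4: realization with one control.** Fix actual controls for the operations (a), with total error as small as desired. Let $G_1,\dots,G_r$ be the successive operations (b). Following Feynman's clock construction, add a register with basis $|s\rangle$, $s\in\mathbf Z/r\mathbf Z$, initially in $|0\rangle$, and put
$$G=\sum_{s=1}^rG_s\otimes|s\rangle\langle s-1| .$$
This operator is unitary and commutes with $J$. Hence $G=e^{2\pi A_0}$, with $A_0$ skew-adjoint and commuting with $J$.

Take $A=A_0/d$, with $d$ a large integer. For every integer $n$, a pause of duration $2\pi d$ applies exactly $G$, and so performs the next operation (b). The total duration of the operations (a) does not depend on $d$, so $A$ perturbs them by $O(1/d)$. The resulting control has area $O(q^2)$, and its error is below $\varepsilon$ when $N$ and then $d$ are large. ∎

## IV. ROTATION OF A PLANAR MOLECULE

### A. Presentation of the model

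The model of [1, Section IV] is
$$\mathrm i\,\partial_t\psi=-\partial_\theta^2\psi+u(t)\cos\theta\,\psi,\qquad\theta\in\mathbf T.$$
Thus $A=\mathrm i\partial_\theta^2$, $B=-\mathrm i\cos\theta$ and $\|B\|=1$. We denote the propagator by $\Upsilon^u_t$.

The odd functions form an invariant subspace, with basis $\phi_k=\sin(k\theta)/\sqrt\pi$, $k\ge1$. The only coupled transitions are $(k,k+1)$, with matrix element $-\mathrm i/2$ and frequency $2k+1$. Those whose frequency is a multiple of that of $(1,2)$ are the disjoint pairs $(3j+1,3j+2)$, $j\ge0$.

**Definition 3.** The *cost* $\mathcal C_\varepsilon(N)$ is the infimum of $\|u\|_{L^1}$ over all $T>0$ and $u\in L^1([0,T],\mathbf R)$ such that
$$|\langle\phi_{3j+2},\Upsilon^u_T\phi_{3j+1}\rangle|^2\ge1-\varepsilon\qquad(0\le j<N),$$
$$|\langle\phi_{3j+1},\Upsilon^u_T\phi_{3j+1}\rangle|^2\ge1-\varepsilon\qquad(j\ge N).$$

Without the second condition, the cost would be at most $\pi$ for every $N$. This follows from Proposition 7, applied to narrow pulses of period $2\pi/3$ as in [4]. The growth found below is therefore the price of selectivity.

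### B. The cost of a band

**Theorem 9.** *For every $0<\varepsilon<1/2$ and every $N\ge N_0(\varepsilon)$,*
$$c\,(1-2\varepsilon)\,\frac{\log N}{(\log\log N)^2}\le\mathcal C_\varepsilon(N)\le\frac4\pi\log N+C .$$
*The upper bound is obtained with periodic control laws.*

*Proof.* For the upper bound, apply Proposition 7 to
$$v(t)=\sum_{j=0}^{N-1}\cos\big(3(2j+1)t\big)=\frac{\sin6Nt}{2\sin3t}.$$
On the odd subspace, $\mathcal B$ equals $-\mathrm i\frac\pi2\sigma_x$ on each of the first $N$ pairs, and vanishes on all other levels. Hence $e^{\mathcal B}$ performs the task exactly. Convergence in norm gives all the conditions of Definition 3 at once. The area is the Lebesgue-type integral
$$\int_0^{2\pi}|v|=2\int_0^{\pi/2}\frac{|\sin2Ns|}{\sin s}\,ds=\frac4\pi\log N+O(1).$$

For the lower bound, let $u$ be admissible. We may assume $K=\|u\|_{L^1}\le\log N$.

Let $e_k=e^{\mathrm ik\theta}/\sqrt{2\pi}$. On $L^2(\mathbf T)$, Assumption 1 holds with $H_j=\mathbf Ce_j$, and $A=-\mathrm iJ^2$. Take $\psi_0=e_0$, and let $\Pi$ be the projection on $e_0$. Multiplication by $e^{\mathrm ik\theta}$ commutes with $B$, and
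$$e^{-\mathrm ik\theta}Ae^{\mathrm ik\theta}=A-2\mathrm ikJ-\mathrm ik^2 .$$
The level index therefore acts as a detuning:
$$|\langle e_k,\Upsilon_T^ue_k\rangle|^2=P(2k).$$

By the symmetry $\theta\mapsto-\theta$,
$$\langle\phi_k,\Upsilon^u_T\phi_k\rangle=\langle e_k,\Upsilon^u_Te_k\rangle-\langle e_{-k},\Upsilon^u_Te_k\rangle .$$
Only Dyson terms of order at least $2k$ contribute to the last product. For $k\ge N$, its modulus is at most $\sum_{d\ge2N}(\log N)^d/d!$, which tends to zero with $1/N$.

In the odd subspace, the level $3j+1$ keeps a population at most $\varepsilon$ if $j<N$, and at least $1-\varepsilon$ if $j\ge N$. Take $j=N\pm n$, with $1\le n\le N/2$, and $\omega_0=6N+2$. Uniformly in $n$ and $u$,
$$P(\omega_0+6n)-P(\omega_0-6n)\ge1-2\varepsilon-o(1).$$
Theorem 1 now gives
$$\big(1-2\varepsilon-o(1)\big)\log(N/2)\le C\left(1+K\log^2(2+\log N)\right),$$
which is the lower bound. ∎

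**Remark 2.** For the efficiencies of [1], the order $\log N$ is exact by classical Fourier analysis. Let $v$ be $2\pi/3$-periodic, with efficiency zero on the pairs $j\ge N$ and at least $E$ on the pairs $j<N$. The function $\frac12(v(t)-v(t+\pi/3))$ is a trigonometric polynomial with $2N$ terms, and its $L^1$ norm does not exceed that of $v$. Hardy's inequality, in the form of [14], states that
$$\int_0^{2\pi}\Big|\sum_k c_ke^{\mathrm in_kt}\Big|\,dt\ge c\sum_k\frac{|c_k|}k\qquad\text{for integers }n_1<n_2<\cdots .$$
It gives $E\le C/\log N$. The law used in Theorem 9 has $E\sim\pi^2/(4\log N)$.

## V. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

For ladder systems with bounded coupling, the sharpness of a frequency response is limited by the area of the control alone. The best possible right side in (2) lies, for large $K$, between the orders $K\log K$ and $K\log^2K$.

For the planar molecule, selecting the first $N$ resonant transitions at a fixed error costs $(\log N)^{1+o(1)}$. Up to iterated logarithms, the loss of efficiency of periodic laws on this task is shared by all controls.

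### B. Future works

Two gaps remain open. We do not know which of the exponents $1$ and $2$ of $\log K$, if either, is the right one in (2). Our proof loses one logarithm in Proposition 4 and one in Proposition 5. We also do not know whether $\mathcal C_\varepsilon(N)$ has the exact order $\log N$. By Theorem 8, a proof of this would have to use more than the ladder structure of the molecule.

## REFERENCES

[1] N. Boussaïd, M. Caponigro, T. Chambrion, Periodic control laws for bilinear quantum systems with discrete spectrum, arXiv:1111.4550.

[2] T. Chambrion, Periodic excitations of bilinear quantum systems, *Automatica* 48 (2012); arXiv:1103.1130.

[3] U. Boscain, M. Caponigro, T. Chambrion, M. Sigalotti, A weak spectral condition for the controllability of the bilinear Schrödinger equation with application to the control of a rotating planar molecule, *Comm. Math. Phys.* 311 (2012).

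[4] N. Boussaïd, M. Caponigro, T. Chambrion, Which notion of energy for bilinear quantum systems?, arXiv:1302.0815.

[5] T. Chambrion, Flux-based time bounds for harmonically degenerate quantum systems, arXiv:2610.26205.

[6] R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, *Ann. of Math.* 194 (2021).

[7] K. Frankston, J. Kahn, B. Narayanan, J. Park, Thresholds versus fractional expectation-thresholds, *Ann. of Math.* 194 (2021).

[8] J. Park, H. T. Pham, A proof of the Kahn–Kalai conjecture, *J. Amer. Math. Soc.* 37 (2024).

[9] J. S. Bell, Quantum field theory without observers, *Phys. Rep.* 137 (1986).

[10] S. Aaronson, Quantum computing and hidden variables, *Phys. Rev. A* 71 (2005).

[11] T. Radzik, Fractional combinatorial optimization, in *Handbook of Combinatorial Optimization*, Kluwer, 1998.

[12] R. Cleve, A. Ekert, C. Macchiavello, M. Mosca, Quantum algorithms revisited, *Proc. R. Soc. Lond. A* 454 (1998).

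[13] D. P. Moulton, Representing powers of numbers as subset sums of small sets, *J. Number Theory* 89 (2001).

[14] O. C. McGehee, L. Pigno, B. Smith, Hardy's inequality and the $L^1$ norm of exponential sums, *Ann. of Math.* 113 (1981).
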